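# A Classification of Linearly Solvable Markov Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dvijotham and Todorov showed that a zero-sum Markov game has a linear Bellman equation, for any noisy dynamics, when both players pay a Kullback–Leibler (KL) divergence. We show that KL can be replaced by any convex divergence that forbids the adversary from leaving the support of the controller's policy. For divergences that vanish only on the diagonal, this condition is also necessary. We then let the adversary corrupt the transition probabilities as well. On finite spaces, we determine all costs for which a state-wise change of variables linearizes the Bellman equation for every dynamics. The price of corrupting the transitions must be a multiple of KL, and that multiple has a sharp lower threshold. In particular, a Rényi control cost is possible exactly when its order is at least one. For smooth $\phi$-divergences we give the threshold and the optimal policy explicitly.**

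## I. Introduction

The nonlinearity of the Bellman equation (BE) is a central obstacle in stochastic control. In linearly solvable MDPs (**LMDPs**) [1] and path-integral control [2], an exponential change of variables removes it. Value functions can then be computed by linear algebra or by sampling, and solutions can be superposed. It is therefore useful to know exactly which control problems have this structure.

Dvijotham and Todorov enlarged the class twice. In [3] they allowed Rényi control costs, for players who choose the law of the next state directly, and asked whether this is the most general linearly solvable family. In [4] they introduced Linearly Solvable Markov Games (**LMGs**), in which a controller and an adversary reshape a distribution over control inputs. The main theorem of [4] gives a linear BE for arbitrary stochastic dynamics. Its authors point out the price of this generality: the control cost is restricted to the KL divergence. In addition, their adversary cannot alter the response of the system to a given input. The later extensions [5]–[9] also rest on KL, log-likelihood or quadratic costs.

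In this paper we remove both restrictions and prove a converse.

- Theorem 1 replaces KL in the theorem of [4] by any support-preserving divergence. The proof uses a fixed-point argument in place of the algebra of exponentials.
- Theorem 2 attaches a one-parameter family of linearly solvable games to each such divergence. For positive parameters the adversary also attacks the dynamics.
- Theorem 3 shows that, on finite spaces, no other game of this form is linearizable for all dynamics.

Section IV works out explicit cases.

## II. Background and Notation

### A. Notation

The state space $\mathcal X$ and the control space $\mathcal U$ are compact metric spaces with at least two points. Finite sets are included. For such a space $S$, let $\mathcal P[S]$ be the set of Borel probability measures with the weak topology, in which it is compact. The letters $f,h,v$ denote continuous real functions.

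For $w>0$, let $\pi\otimes w$ be the measure $w\pi/\mathrm E_\pi[w]$. Put
$$\Psi^\theta_\pi[f]=\theta^{-1}\log \mathrm E_\pi[e^{\theta f}],\qquad \Psi^0_\pi[f]=\mathrm E_\pi[f].$$
This quantity is continuous in $\pi$, and continuous and nondecreasing in $\theta$. It satisfies
$$\Psi^\theta_\pi[f+h]=\Psi^\theta_\pi[f]+\Psi^\theta_{\pi\otimes e^{\theta f}}[h],\tag{1}$$
$$\Psi^\theta_\pi[\epsilon f]=\epsilon\,\mathrm E_\pi[f]+\tfrac12\theta\epsilon^2\,\mathrm{Var}_\pi[f]+O(\epsilon^3).\tag{2}$$

### B. Divergences

A *divergence* on $S$ is a jointly lower semicontinuous function $A:\mathcal P[S]^2\to[0,\infty]$ that is convex in its first argument, vanishes on the diagonal, and for which
$$\rho^A_q[f]=\max_r\,\{\mathrm E_r[f]-A(r\|q)\}$$
is continuous in $q$ for each $f$. A maximizer $r$ is a *best response* to $(q,f)$.

For finite $S$ and jointly convex $A$, the continuity requirement is automatic. Indeed, $q\mapsto\rho^A_q[f]$ is then upper semicontinuous and concave, and a finite concave function on a polytope is lower semicontinuous.

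The functional $\rho^A_q$ is a convex risk measure [10]. It is convex and monotone, commutes with adding constants, vanishes at $0$, and dominates $\mathrm E_q$. By the Fenchel–Moreau theorem,
$$A(r\|q)=\sup_f\,\{\mathrm E_r[f]-\rho^A_q[f]\}.\tag{3}$$

We call $A$ *strict* if $A(r\|q)>0$ for $r\ne q$. We call it *support-preserving* if
$$A(r\|q)=\infty\quad\text{whenever }\operatorname{supp}r\not\subseteq\operatorname{supp}q.$$
Let $\mathrm I(r\|q)$ be $0$ for $r=q$ and $\infty$ otherwise, and set $\mathrm{KL}/0=\mathrm I$. For $\theta\ge0$, the Gibbs variational formula gives $\rho^{\mathrm{KL}/\theta}_q=\Psi^\theta_q$, with best response $q\otimes e^{\theta f}$.

A *control cost* is any function $C:\mathcal P[\mathcal U]^2\to[0,\infty]$ such that each $C(p\|\cdot)$ is lower semicontinuous and somewhere finite.

### C. Markov Games

In a zero-sum Markov game with state cost $\ell_t$ and final cost $\ell_{\rm f}$, the upper value solves the Bellman–Isaacs equation
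$$v_t(x)=\ell_t(x)+\mathcal H_xv_{t+1},\qquad v_T=\ell_{\rm f}.$$
Here $\mathcal H_xv$ is the min-max value of the one-step game at $x$ with continuation $v$. The same operator defines the first-exit, average-cost and discounted equations. Our results are identities for $\mathcal H_x$, so they apply to each formulation. We do not discuss the existence of solutions over an infinite horizon.

## III. Linearly Solvable Markov Games with General Costs

We are given a passive policy $\Pi^0(x)\in\mathcal P[\mathcal U]$, dynamics $\mathbb P(\cdot|x,u)\in\mathcal P[\mathcal X]$ and state costs, all continuous. At a fixed state $x$ we write $p=\Pi^0(x)$, $P_u=\mathbb P(\cdot|x,u)$ and $\mathcal H=\mathcal H_x$. The passive law of the next state is $pP=\int P_u\,p(du)$.

**Definition 1.** Let $C$ be a control cost, $A$ a divergence on $\mathcal U$ and $B$ a divergence on $\mathcal X$. One step of the $(C,A,B)$-game is as follows.

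- The controller picks $q\in\mathcal P[\mathcal U]$ with $C(p\|q)<\infty$.
- The adversary picks $r\in\mathcal P[\mathcal U]$ and a Borel kernel $u\mapsto K_u\in\mathcal P[\mathcal X]$.
- An input $u\sim r$ is drawn, followed by the next state $x'\sim K_u$.

The controller pays the adversary
$$\ell_t(x)+C(p\|q)-A(r\|q)-\mathrm E_{u\sim r}\big[B(K_u\|P_u)\big].$$

The LMG of [4] is the $(\mathrm{KL},\mathrm{KL},\mathrm I)$-game, with $q$ and $r$ written there as successive shifts of $p$. Theorem 1 of [4] states that $\mathcal Hv=\mathrm E_{pP}[v]$ for this game.

Maximizing over each $K_u$ and then over $r$ gives $\mathcal Hv=G_p[Q]$, where
$$Q(u)=\rho^B_{P_u}[v],\qquad G_p[f]=\min_q\,\{C(p\|q)+\rho^A_q[f]\}.\tag{4}$$
We use (4) only when $\mathcal U$ is finite or $B=\mathrm{KL}/\theta$, so the maximizing kernel is measurable.

**Theorem 1.** *Let $B=\mathrm I$.*

*(a) If $A$ is support-preserving and $C=A$, then for all $p,P,v$ the one-step game has a saddle point and*
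$$\mathcal Hv=\mathrm E_{pP}[v].\tag{5}$$
*Hence the BE is linear:*
$$\begin{aligned}
\textit{Finite horizon:}&\quad v_t(x)=\ell_t(x)+\mathrm E_{pP}[v_{t+1}],\\
\textit{First exit:}&\quad v(x)=\ell(x)+\mathrm E_{pP}[v]\quad\textit{at non-terminal }x,\\
\textit{Average cost:}&\quad v(x)+c=\ell(x)+\mathrm E_{pP}[v],\\
\textit{Discounted:}&\quad v(x)=\ell(x)+\gamma\,\mathrm E_{pP}[v].
\end{aligned}$$

*(b) Conversely, let $A$ be strict. If some control cost $C$ gives (5) for all $p,P,v$, then $A$ is support-preserving and $C\ge A$.*

*Proof:* (a) Here $Q(u)=\mathrm E_{P_u}[v]$. If the adversary plays $r=p$, the two control costs cancel. The payoff, apart from the state cost, is then $\mathrm E_p[Q]$ against every admissible $q$.

By Lemma 1 in the Appendix, there is a $q^*$ such that $p$ is a best response to $(q^*,Q)$. Best responses have finite cost, so $q^*$ is admissible. Thus $(q^*,p)$ is a saddle point with value $\mathrm E_p[Q]=\mathrm E_{pP}[v]$.

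(b) Every continuous $f$ on $\mathcal U$ occurs as $Q$. To see this, let $v$ take the values $\min f$ and $\max f$ at two states, and let $P_u$ be the appropriate mixture of those states. Hence $G_p[f]=\mathrm E_p[f]$ for all $p,f$, and (3) gives $C\ge A$.

Take $f=n\operatorname{dist}(\cdot,\operatorname{supp}p)$. A minimizer $q$ in (4) satisfies $C(p\|q)+\rho_q^A[f]=0$, and both terms are nonnegative. So $A(p\|q)=0$, which forces $q=p$, and $\rho^A_p[f]=0$. By (3),
$$A(r\|p)\ge n\,\mathrm E_r[\operatorname{dist}(\cdot,\operatorname{supp}p)].$$
Letting $n\to\infty$ shows that $A$ is support-preserving. ∎

We next allow a change of variables in the value function.

**Definition 2.** For $\theta\in\mathbb R$, a measure $q$ is a *$\theta$-match* of $(r,f)$ if
$$\rho^A_q[f+h]\ge\rho^A_q[f]+\Psi^\theta_r[h]\quad\text{for all }h.\tag{6}$$
The *threshold* $\theta^*(A)$ is the supremum of the $\theta$ for which every pair $(r,f)$ has a $\theta$-match. We also define
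$$C_\theta(p\|q)=\sup_f\,\{\Psi^\theta_p[f]-\rho^A_q[f]\}.\tag{7}$$

By (3), $C_0=A$, and $q$ is a $0$-match of $(r,f)$ exactly when $r$ is a best response to $(q,f)$. Lemma 1 therefore gives $\theta^*(A)\ge0$ for support-preserving $A$.

Condition (6) weakens as $\theta$ decreases and is closed in $(q,\theta)$. By compactness, all pairs have $\theta$-matches for every real $\theta\le\theta^*(A)$. For such $\theta$, $C_\theta$ is a control cost: it is nonnegative, it is a supremum of continuous functions, and by (1) it is finite at any $\theta$-match of $(p\otimes e^{\theta f},f)$. Section IV computes the threshold.

**Theorem 2.** *Let $A$ be support-preserving, let $\theta\le\theta^*(A)$ be real, and let $C=C_\theta$. Assume either that*

- *$\theta\ge0$ and $B=\mathrm{KL}/\theta$, with arbitrary dynamics, or*
- *$B=\mathrm I$ and the dynamics are deterministic.*

*Then*
$$\mathcal Hv=\Psi^\theta_{pP}[v].\tag{8}$$
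*For $\theta\ne0$, the BE is therefore linear in $z=e^{\theta v}$:*
$$\begin{aligned}
\textit{Finite horizon:}&\quad z_t(x)=e^{\theta\ell_t(x)}\,\mathrm E_{pP}[z_{t+1}],\\
\textit{First exit:}&\quad z(x)=e^{\theta\ell(x)}\,\mathrm E_{pP}[z]\quad\textit{at non-terminal }x,\\
\textit{Average cost:}&\quad e^{\theta c}z(x)=e^{\theta\ell(x)}\,\mathrm E_{pP}[z].
\end{aligned}$$
*Put $r^*=p\otimes e^{\theta Q}$ and $K_u^*=P_u\otimes e^{\theta v}$. Every $\theta$-match $q^*$ of $(r^*,Q)$ is optimal for the controller. If $\theta\ge0$, then $q^*$ and $(r^*,K^*)$ form a saddle point.*

*Proof:* In both cases $Q(u)=\Psi^\theta_{P_u}[v]$, with the maximum attained by $K^*_u$. Lemma 2 gives $G_p=\Psi^\theta_p$ and the optimality of $q^*$. Hence $\mathcal Hv=\Psi^\theta_p[Q]=\Psi^\theta_{pP}[v]$.

Now let $\theta\ge0$. By (1) and Jensen's inequality,
$$\Psi^\theta_p[f]\ge\Psi^\theta_p[Q]+\mathrm E_{r^*}[f-Q]\quad\text{for all }f.$$
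Subtract $\rho^A_q[f]$ and take the supremum over $f$. By (3) and (7),
$$C_\theta(p\|q)\ge\Psi^\theta_p[Q]-\mathrm E_{r^*}[Q]+A(r^*\|q).$$
So $(r^*,K^*)$ secures at least $\Psi^\theta_p[Q]$ against every admissible $q$. ∎

For the converse we use a permissive notion of linear solvability.

**Definition 3.** Let $\mathcal X,\mathcal U$ be finite. The triple $(C,A,B)$ is *linearizable* if, for every $p$ and $P$, there are real numbers $b,a_y$ and continuous strictly monotone functions $\Phi_0,\Phi_y:\mathbb R\to\mathbb R$ such that
$$\Phi_0(\mathcal Hv)=b+\sum_{y\in\mathcal X}a_y\Phi_y(v(y))\quad\text{for all }v.\tag{9}$$

The change of variables may thus depend on the state, the passive policy and the dynamics. The state cost is absorbed in $\Phi_0$.

**Theorem 3.** *Let $\mathcal X,\mathcal U$ be finite with $|\mathcal X|\ge\max(3,|\mathcal U|)$. Let $A$ be strict and let $C(p\|p)=0$ for all $p$. Then $(C,A,B)$ is linearizable if and only if there is a single $\theta\in[0,\infty)$ such that:*

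1. *$A$ is support-preserving and $\theta\le\theta^*(A)$;*
2. *$B=\mathrm{KL}/\theta$;*
3. *$C\ge C_\theta$, and for all $p,f$ we have $C(p\|q)=C_\theta(p\|q)$ at some $\theta$-match $q$ of $(p\otimes e^{\theta f},f)$.*

*In that case (8) holds.*

*Proof:* If the three conditions hold, Lemma 2 and (4) give (8), which has the form (9).

Conversely, suppose that the triple is linearizable. By (4), $\mathcal H$ is monotone, commutes with adding constants, and satisfies $\mathcal H0=0$. Lemma 3 gives
$$\mathcal H=\Psi^\tau_m,\tag{10}$$
where $\tau\in\mathbb R$ and $m\in\mathcal P[\mathcal X]$ may depend on $(p,P)$. We test (10) on three kinds of dynamics.

*Step 1: no control authority.* Take $P_u=\mu$ for all $u$. Then $\mathcal H=\rho^B_\mu\ge\mathrm E_\mu$. The first-order term in (2) forces $m=\mu$, so
$$\rho^B_\mu=\Psi^{\tau(\mu)}_\mu.$$
The second-order term gives $\tau(\mu)\ge0$ if $\mu$ is not a point mass. For point masses, $\rho^B_{\delta_y}[v]=v(y)$.

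*Step 2: no noise.* Take $P_u=\delta_{y(u)}$ with $y(\cdot)$ injective. Then $\mathcal Hv=G_p[v\circ y]$, so $m$ is carried by the range of $y$. Thus $G_p=\Psi^{\sigma(p)}_{p'}$ for some real $\sigma(p)$ and some $p'\in\mathcal P[\mathcal U]$.

Choosing $q=p$ in (4) shows that $G_p\le\rho^A_p$. By convexity, as $\epsilon\downarrow0$,
$$\rho^A_p[h]\ge\epsilon^{-1}\rho^A_p[\epsilon h]\ge\epsilon^{-1}\Psi^{\sigma(p)}_{p'}[\epsilon h]\longrightarrow\mathrm E_{p'}[h].$$
By (3), $A(p'\|p)=0$. Hence $p'=p$.

*Step 3: the exponents agree.* Let neither $p$ nor $\mu$ be a point mass. Choose $u_0$ with $w=p(u_0)\in(0,1)$. Choose a state $y$, taking it outside $\operatorname{supp}\mu$ if that support has exactly two points. Set $P_{u_0}=\mu$ and $P_u=\delta_y$ for $u\ne u_0$.

Expand both sides of (10) at $\epsilon v$, using (4) and Steps 1 and 2 on the left. The first-order terms give $m=w\mu+(1-w)\delta_y$. Define the quadratic forms
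$$V_1(v)=w\,\mathrm{Var}_\mu[v],\qquad V_2(v)=w(1-w)\big(\mathrm E_\mu[v]-v(y)\big)^2.$$
Since $\mathrm{Var}_m=V_1+V_2$, the second-order terms give
$$\tau(\mu)V_1+\sigma(p)V_2=\tau(V_1+V_2).$$

The forms $V_1,V_2$ are nonzero and not proportional. If $|\operatorname{supp}\mu|\ge3$, their ranks differ. Otherwise, only $V_2$ depends on $v(y)$. It follows that $\tau(\mu)=\tau=\sigma(p)$.

All these exponents therefore equal one number $\theta\ge0$. The exponent is immaterial at a point mass, so $\rho^B_\mu=\Psi^\theta_\mu$ and $G_p=\Psi^\theta_p$ for all $\mu,p$. Equation (3) now gives condition 2, and Lemma 2 gives condition 3.

The map $p\mapsto p\otimes e^{\theta f}$ is onto, so every pair has a $\theta$-match and $\theta\le\theta^*(A)$. In particular, every pair has a $0$-match. This is all that the proof of Theorem 1(a) needs, so the $(A,A,\mathrm I)$-game satisfies (5). By Theorem 1(b), $A$ is support-preserving. ∎

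**Corollary 1.** *In the setting of Theorem 3, let $0<\alpha<\infty$ and let $C$ be the Rényi divergence*
$$R_\alpha(p\|q)=\tfrac1{\alpha-1}\log\textstyle\sum_u p(u)^\alpha q(u)^{1-\alpha},\qquad R_1=\mathrm{KL}.$$
*Then $C$ belongs to a linearizable triple if and only if $\alpha\ge1$.*

*Proof:* After rescaling, Theorem 5 of [3] states that
$$\min_q\,\{R_\alpha(p\|q)+\Psi^1_q[f]\}=\Psi_p^{1-1/\alpha}[f].\tag{11}$$
For $\alpha\ge1$, take $\theta=1-1/\alpha$, $A=\mathrm{KL}$ and $B=\mathrm{KL}/\theta$. Then (4) and (11) give (8).

For $\alpha<1$, Theorem 3 would give $R_\alpha\ge C_\theta\ge C_0=A$ with $A$ support-preserving. This is impossible, because $R_\alpha(p\|q)$ is finite when $p$ is uniform and $q$ is a point mass. ∎

### A. Interpretation of the Results

At $\theta=0$ the controller distorts the passive policy in such a way that the adversary's best response restores it. This cancellation was observed in [4] for KL. Lemma 1 shows that its cause is topological: a best-response map that preserves the faces of the simplex must cover the simplex.

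For $\theta\ne0$ the players no longer cancel. The closed-loop law is $pP\otimes e^{\theta v}$, which favors expensive states if $\theta>0$ and cheap states if $\theta<0$.

The value function depends on $\theta$ but not on $A$, whereas the optimal policy does depend on $A$. Condition 3 of Theorem 3 says that the controller's cost is $C_\theta$, up to surcharges on moves that it never needs.

### B. Implications

**Robustness to Model Error:** Take finite spaces and $\theta>0$, and let the controller play optimally. Summing the one-step inequalities shows that, for any actual input laws $r_t$ and transition kernels $K_t$,
$$\mathrm E\Big[\ell_{\rm f}(x_T)+\sum_{t<T}\big(\ell_t(x_t)+C_\theta(p_t\|q_t^*)\big)\Big]\le v_0(x_0)+\mathrm E\sum_{t<T}\Big[A(r_t\|q_t^*)+\tfrac1\theta\mathrm{KL}\big(K_{t,u_t}\|\mathbb P(\cdot|x_t,u_t)\big)\Big].$$
By Theorem 3, $1/\theta^*(A)$ is the smallest price on model error that a linearizable game with strict input divergence $A$ can have.

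**Risk-Averse Control:** Equation (4) is also the Bellman operator of a single controller with one-step risk measure $\rho^A$. Theorems 1 and 2 thus give linearly solvable problems for risk measures other than the entropic one. This answers the question of [3] in the negative.

**Compositionality:** The composition rules of [4] for $\theta=0$, and of [3] for $\theta\ne0$, use only the linear equation for the value. They hold unchanged here.

### C. Relationship to Previous Work

The linear equations above are those of [3] and [4]. What is new is the class of games that they solve, and the converse.

The case $A=\mathrm{KL}$, $\theta=0$ is [4]. With deterministic dynamics, multiples of KL give the zero-sum Rényi games of [3], and $A=\mathrm I$, $\theta=-1$ gives LMDPs. Identity (11) is developed further in [11], and a related duality is applied to risk-sensitive control in [12].

Bhole et al. [5] penalize policies and transitions by separate KL terms. They obtain a linear BE when the two weights agree, in a risk-seeking problem. Matching the two exponents in Theorem 2 is the same device. Theorem 3 derives both the matching and the KL form of the transition penalty. Mean-field [6], continuous-time zero-sum [7] and general-sum games [8], [9] extend the theory in other directions, and our classification does not cover them.

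The games of [4] are described there as having different upper and lower values. Theorem 1 shows that the values agree when the adversary's move is $r$. They also agree in the parametrization of [4], since the shift $e^Q$ is a best response to every $q$ at once.

Several of our tools are classical. Lemma 1 is a set-valued form of the surjectivity of face-preserving maps of a simplex, proved by the price-adjustment argument of equilibrium theory [13]. Lemma 3 is a version of the Nagumo–de Finetti characterization of exponential means [14]. Time consistency singles out entropic risk measures in a related way [15].

## IV. Problems with Analytical Solutions

### A. $\phi$-Divergences

Let $\phi:(0,\infty)\to[0,\infty)$ be differentiable and strictly convex, with $\phi(1)=0$. Define $\phi(0)$, $a=\phi'(0)\in[-\infty,0)$ and $L=\phi'(\infty)\in(0,\infty]$ as limits. If $r=\xi q+r^\perp$ is the Lebesgue decomposition, put
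$$D_\phi(r\|q)=\mathrm E_q[\phi(\xi)]+L\,r^\perp(\mathcal U).$$
It is standard that $D_\phi$ is jointly convex and lower semicontinuous.

Let $g(s)=\sup_{\xi\ge0}\{s\xi-\phi(\xi)\}$. Its derivative is continuous on $(-\infty,L)$. It equals $(\phi')^{-1}$ on $(a,L)$, vanishes for $s\le a$, and has $g'(0)=1$. If $\max f-\lambda<L$, Young's inequality gives
$$\mathrm E_r[f]-D_\phi(r\|q)\le\lambda+\mathrm E_q[g(f-\lambda)],\tag{12}$$
with equality exactly when $r=g'(f-\lambda)\,q$.

Suppose that $L=\infty$. Some $\lambda\in[\min f,\max f]$ satisfies $\mathrm E_q[g'(f-\lambda)]=1$. Then $g'(f-\lambda)q$ is the unique best response, and we recover the formula of Ben-Tal and Teboulle [16]:
$$\rho_q[f]=\min_{\lambda\in\mathbb R}\,\{\lambda+\mathrm E_q[g(f-\lambda)]\}.\tag{13}$$
The minimum is attained in $[\min f,\max f]$, so it is continuous in $q$. Hence $D_\phi$ is a support-preserving divergence. When $L<\infty$ we will not need this continuity, and we read (4) with an infimum.

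**Theorem 4.** *Let $A=D_\phi$.*

*(a) Suppose that $\max f-\min f<L$, and let $u^*$ minimize $f$. For every $r$, the pair $(r,f)$ has a $0$-match of the form*
$$q=\frac{r}{g'(f-\lambda)}+\kappa\,\delta_{u^*},\qquad\kappa\ge0,\tag{14}$$
*where $\kappa=0$ unless $\lambda=\min f-a$.*

*(b) Let $C=A$. Then $G_p[f]=\mathrm E_p[f]$ for all $p$ if and only if $\max f-\min f\le L$.*

*(c) Let $L=\infty$ and $\theta>0$. Then $\theta\le\theta^*(A)$ if and only if $\log\xi-\theta\phi'(\xi)$ is nondecreasing, and in that case (14) is a $\theta$-match. For twice differentiable $\phi$,*
$$\theta^*(D_\phi)=\frac1{\sup_{\xi>0}\,\xi\phi''(\xi)}.$$

*Proof:* (a) For $\min f\le\lambda<\min f-a$, let $M(\lambda)=\mathrm E_r[1/g'(f-\lambda)]$. This function is finite, continuous and nondecreasing, and $M(\min f)\le1$. If $M$ takes the value $1$, use that $\lambda$ and $\kappa=0$.

Otherwise $M<1$ throughout. Then $a$ is finite, since $a=-\infty$ would give $M(\lambda)\to\infty$. Put $\lambda=\min f-a$. By monotone convergence $\mathrm E_r[1/g'(f-\lambda)]\le1$, so the minimizers of $f$ form an $r$-null set. Let $\kappa$ be the missing mass.

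In both cases $q$ is a probability measure and $r=g'(f-\lambda)q$. By (12), $r$ is a best response.

(b) If $\max f-\min f<L$, use (a) in place of Lemma 1 in the proof of Theorem 1(a). The boundary case follows because $G_p$ is $1$-Lipschitz in the supremum norm.

Now let $R=\max f-\min f>L$, and let $u_1$ maximize $f$. Against any $q$, the move $r=(1-\epsilon)q+\epsilon\delta_{u_1}$ costs at most $\phi(1-\epsilon)+L\epsilon$, because $\phi'\le L$. Hence, for every $p$,
$$G_p[f]\ge\min f+\epsilon(R-L)-\phi(1-\epsilon).$$
Since $\phi'(1)=0$, this exceeds $\min f$ for small $\epsilon$. The identity therefore fails at $p=\delta_{u^*}$.

(c) The stated monotonicity says that $e^{-\theta s}g'(s)$ is nondecreasing on $\mathbb R$. By integration it implies
$$g(s+d)-g(s)\ge g'(s)\,\frac{e^{\theta d}-1}{\theta}\quad\text{for all }s,d.\tag{15}$$
Conversely, (15) for $s>a$ implies the monotonicity: add its instances at $(s,s'-s)$ and $(s',s-s')$.

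Assume (15), and let $r=g'(f-\lambda)q$. By (12), (13) and (15),
$$\rho_q[f+h]-\rho_q[f]\ge\min_{\eta\in\mathbb R}\Big\{\eta+\mathrm E_r\Big[\frac{e^{\theta(h-\eta)}-1}\theta\Big]\Big\}=\Psi^\theta_r[h].$$
So (14) is a $\theta$-match.

Conversely, let $\theta\le\theta^*(A)$, and fix $s>a$ and $d\in\mathbb R$. Choose $u_0\ne u_1$ and functions with
$$f(u_0)=h(u_0)=0,\qquad f(u_1)=s,\qquad h(u_1)=d,$$
where $f$ takes values between $0$ and $s$. Let $r=(1-\epsilon)\delta_{u_0}+\epsilon\delta_{u_1}$, and let $q$ be a $\theta$-match of $(r,f)$.

Since $q$ is also a $0$-match, $r=g'(f-\lambda)q$ for some $\lambda$ between $0$ and $s$. This density is positive at $u_0$ and $u_1$, hence everywhere. So $q$ is carried by these two points, with masses $(1-\epsilon)/g'(-\lambda)$ and $\epsilon/g'(s-\lambda)$.

Let $\epsilon\downarrow0$. The second mass tends to zero, because $g'(s-\lambda)\ge\min\{1,g'(s)\}>0$. It follows that $g'(-\lambda)\to1$, and so $\lambda\to0$. Using the same $\lambda$ in (13) for $f+h$ gives
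$$\Psi^\theta_r[h]\le\rho_q[f+h]-\rho_q[f]\le\epsilon\,\frac{g(s-\lambda+d)-g(s-\lambda)}{g'(s-\lambda)}.$$
Dividing by $\epsilon$ and passing to the limit gives (15). ∎

Once the linear BE is solved, the optimal policy therefore requires only a scalar equation at each state. For KL, (14) is the softmax policy $r\otimes e^{-f}$, and $\theta^*=1$.

For the $\chi^2$ cost $\phi(\xi)=(\xi-1)^2/2$, we have $\theta^*=0$. The weights in (14) are then $1/(1+f-\lambda)$, and the policy may place an atom on the greedy input. An example other than KL with $\theta^*=1$ is $\phi(\xi)=(1+\xi)\log\frac{1+\xi}2-\xi+1$.

Part (b) covers divergences with $L<\infty$, such as the Hellinger, Jensen–Shannon and reverse KL divergences. It gives the exact range in which their BE is linear for every passive policy.

### B. The Threshold for General Divergences

Beyond $\phi$-divergences, the threshold is governed by smoothness relative to entropy, in the sense of [17].

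**Theorem 5.** *Let $\mathcal U$ be finite, $A$ support-preserving and $\theta>0$. Put $N(r)=\sum_ur(u)\log r(u)$. If $N-\theta A(\cdot\|q)$ is finite and convex on the open simplex for every $q$ of full support, then $\theta\le\theta^*(A)$. The converse holds if $0$-matches of $(r,f)$ are unique whenever $r$ has full support.*

*Proof:* Taking conjugates in $h$ in (6) shows that a $0$-match $q$ of $(r,f)$ is a $\theta$-match exactly when
$$A(r'\|q)-A(r\|q)-\mathrm E_{r'}[f]+\mathrm E_r[f]\le\mathrm{KL}(r'\|r)/\theta\quad\text{for all }r'.\tag{16}$$
Let $r$ have full support, so that $q$ does too. By lower semicontinuity it suffices to check (16) on the open simplex. There it says that $\nabla N(r)-\theta f$ is a subgradient of $F_q=N-\theta A(\cdot\|q)$ at $r$.

If $F_q$ is finite and convex, it has a subgradient $\zeta$ at $r$. Then $\zeta+\theta f$ is a subgradient of $N$, so it equals $\nabla N(r)$ up to a constant vector. This proves (16). Other $r$ follow by compactness, since (6) is closed in $(q,r)$.

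For the converse, let $q$ have full support. It is the unique $0$-match of $(q,0)$, hence a $\theta$-match, and (16) shows that $A(\cdot\|q)$ is finite. For interior $r$, choose a subgradient $f$ of $A(\cdot\|q)$ at $r$. By uniqueness, $q$ is a $\theta$-match of $(r,f)$. Thus $F_q$ has a subgradient at every interior point, and so it is convex there. ∎

### C. Conditional Value at Risk

Let $\mathcal U$ be finite and $0<\beta<1$. Put $A(r\|q)=0$ if $\beta r\le q$, and $A(r\|q)=\infty$ otherwise. This is a support-preserving divergence, and $\rho^A$ is the conditional value at risk with tail mass $\beta$.

In Theorem 1(a), an optimal move is
$$q^*=\beta p+(1-\beta)\delta_{u^*},$$
where $u^*$ minimizes $Q$. Indeed, $\beta r\le q^*$ implies $\mathrm E_{q^*}[Q]\ge\beta\,\mathrm E_r[Q]+(1-\beta)\min Q$, which says that $\mathrm E_r[Q]\le\mathrm E_p[Q]$. The conservative policy update of Kakade and Langford [18] is thus the exact solution of a linearly solvable game.

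## V. Conclusions

The linearity of the BE in an LMG comes from preservation of supports and does not require the KL divergence. KL is forced when the adversary can also alter the transitions, and the permitted strength of that attack has a sharp threshold.

The existence results hold on compact metric spaces. The classification concerns finite spaces, costs of the form in Definition 1, and changes of variables that act on each state separately. For a general divergence, the optimal policy comes from a fixed-point theorem, and we do not give an efficient algorithm for it beyond the cases solved in Section IV.

## VI. Appendix

**Lemma 1.** *Let $A$ be support-preserving. For every $p\in\mathcal P[\mathcal U]$ and every $f$, there is a $q$ such that $p$ is a best response to $(q,f)$.*

*Proof:* Let $\mathcal R(q)$ be the set of best responses to $(q,f)$. It is nonempty and convex. The graph of $\mathcal R$ is closed, because it is the set where the upper semicontinuous function $\mathrm E_r[f]-A(r\|q)-\rho^A_q[f]$ is nonnegative. Best responses have finite cost, so $r\in\mathcal R(q)$ implies $\operatorname{supp}r\subseteq\operatorname{supp}q$.

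First let $p$ have finite support $S$. On $\mathcal P[S]^2$ consider the correspondence
$$(q,r)\longmapsto\Big(\operatorname*{argmax}_{q'\in\mathcal P[S]}\sum_{u\in S}q'(u)\big(p(u)-r(u)\big)\Big)\times\mathcal R(q).$$
It maps $\mathcal P[S]^2$ into itself, with closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(q,r)$.

Suppose that $r\ne p$. Then $p-r$ has a positive maximum and is negative at some $u$. The first coordinate of the fixed point forces $q(u)=0$, while $r(u)>p(u)>0$. This contradicts $\operatorname{supp}r\subseteq\operatorname{supp}q$. Hence $p=r\in\mathcal R(q)$.

For general $p$, take finitely supported $p_n\to p$, and choose $q_n$ with $p_n\in\mathcal R(q_n)$. A subsequence of $q_n$ converges to some $q$. Since the graph is closed, $p\in\mathcal R(q)$. ∎

**Lemma 2.** *Fix $p$, $\theta\in\mathbb R$ and a control cost $C$. Then $G_p=\Psi^\theta_p$ if and only if $C(p\|\cdot)\ge C_\theta(p\|\cdot)$ and, for each $f$, equality holds at some $\theta$-match of $(p\otimes e^{\theta f},f)$. Every such match attains the minimum in (4).*

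*Proof:* By (7), $G_p\ge\Psi^\theta_p$ is equivalent to $C(p\|\cdot)\ge C_\theta(p\|\cdot)$. Given this,
$$C(p\|q)+\rho_q^A[f]\ge C_\theta(p\|q)+\rho^A_q[f]\ge\Psi^\theta_p[f].$$
The second inequality is an equality exactly when $f$ attains the supremum in (7). By (1), this says that $q$ is a $\theta$-match of $(p\otimes e^{\theta f},f)$. The claim follows because the minimum in (4) is attained. ∎

**Lemma 3.** *Let $\mathcal X$ be finite. Suppose that $\mathcal H:\mathbb R^{\mathcal X}\to\mathbb R$ is monotone, that $\mathcal H0=0$, and that $\mathcal H(v+c)=\mathcal Hv+c$ for constants $c$. If (9) holds, then $\mathcal H=\Psi^\tau_m$ for some $\tau\in\mathbb R$ and $m\in\mathcal P[\mathcal X]$.*

*Proof:* Let $Y=\{y:a_y\ne0\}$, which is nonempty because $\mathcal H$ is not constant. Absorbing the coefficients and subtracting the values at zero, we may assume that
$$\Phi_0(\mathcal Hv)=\sum_{y\in Y}\Phi_y(v(y)),$$
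with all the functions vanishing at $0$. Constant $v$ gives $\Phi_0=\sum_{y\in Y}\Phi_y$. If $Y=\{y\}$, then $\mathcal Hv=v(y)$ and we are done. So let $|Y|\ge2$.

Fix $c$. On the range of $\Phi_0$ define
$$T(s)=\Phi_0\big(\Phi_0^{-1}(s)+c\big)-\Phi_0(c).$$
Define $T_y$ in the same way on $J_y=\Phi_y(\mathbb R)$, an open interval containing $0$. Since $\mathcal H$ commutes with constants,
$$T\Big(\sum_ys_y\Big)=\sum_yT_y(s_y)\qquad(s_y\in J_y).$$

As $T_y(0)=0$, we get $T=T_y$ on $J_y$. We also get $T(s+s')=T(s)+T(s')$ for $s\in J_y$, $s'\in J_{y'}$ and $y\ne y'$. Being continuous and additive near $0$, the function $T$ is linear near $0$, with some slope $k(c)$. The same identity then gives $T'=k(c)$ throughout each $J_y$. Therefore
$$\Phi_y(t+c)=k(c)\Phi_y(t)+\Phi_y(c)\quad\text{for all }t,c\text{ and }y\in Y.\tag{17}$$

By (17), $k$ is positive and continuous, and $k(c+c')=k(c)k(c')$. So $k(c)=e^{\tau c}$ for some $\tau$.

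If $\tau=0$, then (17) gives $\Phi_y(t)=b_yt$. If $\tau\ne0$, exchanging $t$ and $c$ in (17) gives $\Phi_y(t)=b_y(e^{\tau t}-1)$. In both cases $\sum_yb_y\ne0$, since $\Phi_0$ is strictly monotone. Thus $\mathcal H=\Psi^\tau_m$, with $m(y)=b_y/\sum_{y'}b_{y'}$ on $Y$ and $m=0$ elsewhere. Finally, $m$ is the gradient of $\mathcal H$ at $0$, so it is nonnegative by monotonicity. ∎
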